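# Case-based learning of proper pattern languages under competing semantics: three city-block attributes suffice, no finite number of Euclidean ones does

Claude

*Autonomous unpublished manuscript*

## Abstract

Jantke and Lange showed that, under their standard semantics, no symmetric similarity measure represents all proper pattern languages by positive cases. Their learners for positive data use asymmetric measures. We study symmetric measures under their competing semantics, which rejects a word when its most similar cases tie. There is a computable assignment of three rational attributes to words such that all proper pattern languages are case-based learnable from text with the city-block distance. With the Euclidean distance, no finite number of real attributes suffices even to represent these languages by positive cases. In Hilbert space the obstacle disappears: for every indexed family of infinite languages, a suitable computable distance represents each member by three positive cases. The attributes are constructed for the purpose, and no efficiency bound is claimed.

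## 1. Motivation

The usual way to compare two cases is to describe them by attributes, add up the distances between corresponding values, and convert the sum into a similarity. Jantke and Lange [8] examined this practice on pattern languages and argued that it is too restrictive. By their Theorem 7, no symmetric measure represents all proper pattern languages by positive cases under the standard semantics. Their Theorems 9 and 10 learn these languages from text, and both use asymmetric measures.

Theorem 7 says nothing about the competing semantics, which is the setting of Theorem 10. There, two positive cases can reject a word by being equally similar to it. We ask how much geometry can be imposed on the measure of Theorem 10. All of the following answers concern the competing semantics and positive cases only.

- Theorem 10 holds for a measure of exactly the form set aside in [8, Section 3.1.1], with three rational attributes and unit weights (Theorem 4).
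- If the attribute differences are combined by the Euclidean norm, even representability fails, in every finite dimension (Theorem 1).
- In Hilbert space, three cases per language suffice for every indexed family of infinite languages. Learnability from text is preserved as well (Theorems 3 and 5).

The two distances agree on the line, so the least sufficient number of city-block attributes is two or three. We do not determine which.

## 2. Introduction

### 2.1. Case-based learning

A case-based learner stores some of the examples it sees, and a fixed similarity measure turns the stored cases into a language. Globig and Lange [6] and Globig, Jantke, Lange and Sakakibara [5] extended the study in [8] to indexed families. They showed that every such family is representable when negative cases are admitted. Nearest-neighbour representations of Boolean functions [2, 7] also use prototypes of both labels. We know of no earlier result on distances under which ties between positive cases do all the rejecting.

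Several ideas below come from the proofs of Theorems 9 and 10 in [8]: cancelling cases by ties, letting later cases override earlier ones, and waiting for suitable words to appear. The use of intersections of pattern languages as safe hypotheses is credited there to Lange and Zeugmann. We also rely on the classical fact that city-block bisectors can have interior points (cf. [9]). The new difficulty is that every case is itself a word. By symmetry, the position from which it classifies other words also fixes how they classify it.

### 2.2. Text patterns

Let A be a finite alphabet containing two different letters a and b. A *pattern* p is a nonempty string of letters and variables. Its language L(p) consists of the words obtained by consistently substituting nonempty words for the variables [1]. Membership is decidable, and no word of L(p) is shorter than p. A pattern is *proper* if it contains a variable. The restriction to proper patterns is unavoidable when only positive cases are used [8, Theorem 5].

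We list the proper patterns, up to renaming of variables, as p₀, p₁, … in order of nondecreasing length.

### 2.3. Inductive inference

An *indexed family* is a sequence L₀, L₁, … of subsets of A⁺ with uniformly decidable membership. A *text* for L is a sequence s₀, s₁, … whose range is L. We call an indexed family *identifiable from text* if some algorithm, on every text for any member, converges to an index of that member in the family.

## 3. Case-based representation of pattern languages

### 3.1. Semantics

**Definition 1** (competing semantics [8], for positive cases). For a finite set C ⊆ A⁺ and a similarity measure σ, let

L_c(C,σ) = { w : some u ∈ C has σ(u,w) > 0 and σ(u,w) > σ(v,w) for all v ∈ C∖{u} }.

The measure σ *represents* L if L = L_c(C,σ) for some finite C ⊆ L.

As in the proof of [8, Theorem 10], a computable measure may take infinitely many rational values.

**Definition 2.** Let φ: A⁺ → ℝᵈ. The *city-block measure* of φ is

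σ(u,v) = 1 / (1 + ‖φ(u) − φ(v)‖₁).

A *Euclidean measure* of φ is any measure f(‖φ(u) − φ(v)‖₂) with f positive and strictly decreasing.

A finite nonempty set of points *accepts* a point x if exactly one of its points is nearest to x. Otherwise it *rejects* x. For both kinds of measure, if φ is injective on C, then w ∈ L_c(C,σ) iff φ(C) accepts φ(w).

### 3.2. Representability results

#### 3.2.1. Euclidean attributes

Call an infinite sequence C₀, C₁, … of finite nonempty subsets of Euclidean ℝᵈ *tied* if Cᵢ rejects every point of Cⱼ whenever i < j. Subsequences of a tied sequence are tied. Its members are pairwise disjoint, because every set accepts its own points.

**Lemma 1.** There is no tied sequence in ℝᵈ.

**Proof.** We use induction on d, the case d = 0 being clear. Let (Cᵢ) be tied in ℝᵈ with d ≥ 1.

It suffices to find a tied sequence and a unit vector θ such that each member lies in some hyperplane orthogonal to θ. Projection along θ is then injective on each member. By Pythagoras' theorem, it does not change which points of a member are nearest to a given point. Hence it yields a tied sequence in ℝᵈ⁻¹.

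*Claim.* Let (Dᵢ) be tied and liminf dist(y,Dᵢ) = 0. Let Dᵢ′ consist of the points of Dᵢ nearest to y. Then some subsequence of (Dᵢ′) is tied.

Indeed, for each i there is a neighbourhood of y whose points have all their nearest points of Dᵢ in Dᵢ′. Choose the subsequence so that each member lies in the neighbourhoods belonging to its predecessors. This proves the claim.

*Case 1: dist(0,Cᵢ) does not tend to infinity.* By compactness the claim applies to some point, which we move to the origin. We obtain a tied sequence whose members lie on spheres about the origin. At most one radius is zero, and we discard that member.

The points of such a member nearest to y are those maximizing ⟨y,·⟩. The sequence therefore stays tied when each member is rescaled to the unit sphere. By compactness the claim now applies to some unit vector θ. Points of the unit sphere at equal distance from θ lie in a hyperplane orthogonal to θ, as required.

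*Case 2: dist(0,Cᵢ) tends to infinity.* Let xᵢ be a point of Cᵢ of largest norm. Passing to a subsequence, assume xᵢ/‖xᵢ‖ → θ and ⟨θ,xᵢ⟩ > 0. Let Cᵢ′ be the set of maximizers of ⟨θ,·⟩ on Cᵢ. It lies in a hyperplane orthogonal to θ.

Every y ∈ Cⱼ′ satisfies ⟨θ,y⟩/‖y‖ ≥ ⟨θ,xⱼ⟩/‖xⱼ‖. Thus y/‖y‖ → θ and ‖y‖ → ∞, uniformly for y ∈ Cⱼ′, as j → ∞. For fixed u ∈ Cᵢ′ and v ∈ Cᵢ∖Cᵢ′ it follows that

(‖y − v‖² − ‖y − u‖²) / ‖y‖ → 2⟨θ, u − v⟩ > 0.

So for each i and all large j, the points of Cᵢ nearest to any y ∈ Cⱼ′ belong to Cᵢ′. Hence a subsequence of (Cᵢ′) is tied. □

*Finitely many Euclidean attributes never suffice, whether or not they are computable.*

**Theorem 1.** For every d and every φ: A⁺ → ℝᵈ, no Euclidean measure of φ represents infinitely many pairwise disjoint nonempty languages. In particular, none represents all proper pattern languages.

**Proof.** Suppose that C₀, C₁, … are case bases representing such languages. The map φ is injective on each Cᵢ, since two cases with the same image would exclude each other from the language. The words of Cⱼ lie outside the language of Cᵢ for i ≠ j. So (φ(Cᵢ)) is tied, contrary to Lemma 1. For the last assertion, the languages L(aⁿbx), n ≥ 0, are pairwise disjoint. □

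#### 3.2.2. City-block attributes

*With the city-block distance, three attributes are enough.*

**Theorem 2.** For every sequence L₀, L₁, … of infinite languages there is an injective φ: A⁺ → ℚ³ whose city-block measure represents every Lᵢ. For Lᵢ = L(pᵢ), the map φ can be chosen computable.

We place the words in finite blocks. A block classifies the words placed before it individually, through their last two coordinates. It classifies the words of later blocks through their first coordinate. Words that are not needed in any block are placed on a separate line.

**Guides.** The *n-profile* of a word w is the string in {0,1}ⁿ whose bit i, for 0 ≤ i < n, is 1 iff w ∈ Lᵢ. A *guide* for Lᵢ is an infinite binary sequence ωᵢ with ωᵢ(i) = 1, every prefix of which is the profile of infinitely many words.

**Lemma 2.** Every Lᵢ has a guide. For Lᵢ = L(pᵢ), the guides can be chosen uniformly computable.

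**Proof.** Existence follows by repeatedly applying the pigeonhole principle to the infinite set Lᵢ.

For a proper pattern p, let p[m] result from substituting aᵐ for every variable. Let q be any pattern. A substitution taking q to p[m] maps each variable to a word a^{n₀}c₁a^{n₁}⋯c_r a^{n_r}, with r ≤ |p| and letters c₁, …, c_r different from a. There are finitely many choices for these letter sequences. For each choice, equality with p[m] and nonemptiness of the substituted words are either impossible or expressed by linear conditions on m and the exponents.

So {m ≥ 1 : p[m] ∈ L(q)} is effectively definable in Presburger arithmetic. Quantifier elimination [3] computes N, P ≥ 1 such that, for m ≥ N, membership depends only on m mod P. The truth value of p[n!] ∈ L(q) is therefore constant for n ≥ max(N,P). Let ωᵢ(j) be this value for p = pᵢ and q = pⱼ. The words pᵢ[n!] show that ωᵢ is a guide. □

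**Blocks.** Write a point of ℝ³ as x = (h(x), z(x)), with *height* h(x) ∈ ℝ and *address* z(x) ∈ ℝ². From now on ‖·‖ is the ℓ₁-norm and ρ is the ℓ₁-distance.

We use two kinds of *atoms*. Each comes with *ports*, which are addresses near which later points will be placed. Each port has a *direction* e ∈ {±1}².

- A *single* is one point x. It owns one port z(x) + (0, ±λ), where λ > 0. The direction is (1, ±1), with the same sign.
- A *diamond* of size η and centre (h,z) consists of the four points (h, z ± (η,0)) and (h, z ± (0,η)). For each e ∈ {±1}² it has the port z + 2ηe, of direction e. Each point owns the two ports at distance 3η from its address. The other two are at distance 5η.

Let λ(x) be the distance from z(x) to the ports that x owns. Two facts follow by direct calculation.

**(F1)** If x owns a port π of direction e, then ‖π + v − z(x)‖ = λ(x) + ⟨e,v⟩ for all sufficiently small v with e₁v₁ ≥ 0.

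**(F2)** A diamond of size η rejects every point whose address differs from that of the centre by at least η in both coordinates.

A *configuration* is a finite collection of atoms with rational data such that, for every point x, each port not owned by x is farther than λ(x) from z(x). In particular, its points have distinct addresses. We identify a configuration with its set of points.

For a set B built around a height c, put

ex(x,B) = ρ(x,B) − |h(x) − c|.

**Lemma 3.** Let X be a nonempty configuration and F ⊆ X. Let c and ε > 0 be rational, let b₋₁, b₁ ∈ {0,1}, and put b₀ = 1. One can compute a set B of new atoms and a rational δ with 0 < δ ≤ ε such that the following hold.

(a) X ∪ B is a configuration. Every u ∈ B has |h(u) − c| < ε and λ(u) < ε. All addresses and ports of B are within ε of ports of X.

(b) Every x ∈ X satisfies λ(x) < ex(x,B) < λ(x) + ε, and B accepts x iff x ∈ F. If x is a single, B gives the same verdict on all points within δ of x.

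(c) Let z(y) be within δ of a port of X ∪ B. Suppose that h(y) ≤ c − ε, or |h(y) − c| < δ, or h(y) ≥ c + ε, and put i = −1, 0, 1 respectively. Then B accepts y iff bᵢ = 1, and δ < |ex(y,B)| < ε.

**Proof.** Let t > 0 be a small rational and δ = t⁹. The set B consists of selectors, which secure (b), and guards, which secure (c).

*Selectors.* Each port π of X receives a weight κ ∈ {1,2,3,4} and one or two selectors. If π has direction e, selector number j ∈ {1,2} is the single at height c with address

π + (e₁(jt + κt³), −e₂jt).

Its port is obtained by adding (0, e₂t⁴) to this address.

We choose the weights and the numbers of selectors so that:

(∗) x ∈ F iff exactly one selector at the ports owned by x has the least weight among them.

For a single x, use weight 1, with one selector if x ∈ F and two otherwise. For a diamond, number its points x₁, …, x₄ cyclically, and let πᵢ be the port shared by xᵢ and xᵢ₊₁.

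- If no point is in F, use one selector of weight 1 at each port.
- If at least two points are in F, they cut the cycle of ports into at least two arcs. Use one selector at each port, and give each arc its own weight.
- If just one point is in F, say x₁, give π₁, …, π₄ the weights 1, 1, 1, 2. Use two selectors at π₃ and one at each other port.

*Guards.* For a port π of X with direction e, put g = π + t²e. For a selector's port π with direction e, put g = π + t⁵e. In either case, add a triple of atoms centred at

(c + it⁶, g + it⁷(1,1)), i = −1, 0, 1.

If bᵢ = 1, atom i is a single whose port is its address plus (0,t⁸). If bᵢ = 0, it is a diamond of size t⁸.

We verify the assertions for all sufficiently small t.

*Assertion (b).* Every new address is within O(t) of the port of X from which it arose. So only points arising from ports owned by x can be nearest to x. By (F1), for such a point u the quantity ρ(x,u) − |h(x) − c| − λ(x) equals

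- κt³ for a selector of weight κ;
- κt³ + t⁴ + O(t⁵) for a guard of that selector's port;
- 2t² + O(t⁶) for a guard of a port owned by x.

The nearest points are thus exactly the selectors of least weight. This gives the bounds on ex(x,B), and (∗) gives the verdict.

Now let x be a single and move it by at most t⁹. Its nearest points remain among its selectors. If there are two, their addresses stay in the open quadrant of direction e from the moved address, and they differ by a vector orthogonal to e. So they still tie.

*Assertion (a).* The bounds are clear, and we check the condition on ports. For x ∈ X, the calculation just made also shows that all new ports are farther than λ(x) from z(x).

A selector has λ = t⁴. The ports of the triple guarding its own port are at distance t⁴ + 2t⁵ + O(t⁷) from its address. All remaining ports are at distance Ω(t). A point of a guard has λ = O(t⁸), and the ports of all other atoms are at distance Ω(t⁷).

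*Assertion (c).* Let z(y) be within t⁹ of the port π. We associate a triple and a number D with π.

- For a port of X, take the triple guarding it and D = 2t².
- For a selector's port, take the triple guarding it and D = 2t⁵.
- For a guard's port, take the triple containing that guard and D = 0.

The addresses in this triple are at distance D + O(t⁷) from z(y). All other addresses of B are at distance more than D + t⁵. Heights in B differ by at most 2t⁶, so the points nearest to y lie in the triple. Within it, atom i is nearer than the other two by at least t⁶ − O(t⁷).

If bᵢ = 1, this atom is a single and y is accepted. If bᵢ = 0, it is a diamond. Each coordinate of z(y) then differs from that of its centre by at least

- 2t⁸ − t⁹, if π is one of its own ports;
- t⁷ − O(t⁸), if π belongs to another atom of the triple;
- t⁵ − O(t⁷), if π is the guarded port.

By (F2), y is rejected.

Finally, ex(y,B) = D − |i|t⁶ + O(t⁷). This gives the required bounds unless D = 0 and i = 0. In that case ex(y,B) is the distance from z(y) to the address of the middle single. It is O(t⁷) and at least t⁸ − t⁹ > δ.

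For a given rational t, assertions (a)–(c) are first-order statements about real addition and order with rational constants. They are decidable [4], so a suitable t is found by search. □

**The attribute map.** Call a binary string τ *live* if it is a prefix of some ωᵢ, and let ω^τ be the first such guide. For a finite set Q ⊆ ℕ, let H_Q be the intersection of the Lᵢ with i ∈ Q, where H_∅ = A⁺.

Assign intervals to binary strings, starting with [0,1] for the empty string. If I_τ = [α, α+l], put

I_{τ0} = [α + 0.1l, α + 0.2l], I_{τ1} = [α + 0.3l, α + 0.4l].

The endpoints of I_τ are the *posts* of τ, and their *depth* is |τ|. Posts of depth at most k are distinct multiples of 10⁻ᵏ. Every deeper post is at least 10⁻ᵏ⁻¹ away from all of them.

A *task* (τ, c, b₋₁, b₁, Q) consists of a live string, one of its posts, two *labels* in {0,1}, and a finite index set. List the tasks so that each occurs infinitely often and task n has |τ| ≤ n and Q ⊆ {0, …, n−1}. Let w₀, w₁, … be an effective list of A⁺.

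We also use *markers* m_ν for binary strings ν. A marker is a single at height −1 whose port is its address plus (0,1). The configuration X₀ consists of the marker of the empty string, with address (0,0).

Stage n starts with a configuration Xₙ consisting of the blocks Bⱼ with j < n and the markers m_ν with |ν| ≤ n. It treats task n, say (τ, c, b₋₁, b₁, Q), as follows.

1. Choose a rational εₙ > 0 such that ρ(x,Bⱼ) − |h(x) − c| − λ(x) ∉ (0, εₙ] for all x ∈ Xₙ and j < n. Require also ε₀ ≤ 10⁻³, and εₙ ≤ δₙ₋₁/10 for n > 0.

2. Let F consist of the points of Xₙ that carry a word of H_Q, together with the markers m_ν such that |ν| = n and ν(i) = 1 for all i ∈ Q. Lemma 3, applied with εₙ, gives a *block* Bₙ and a number δₙ. On the points of Bₙ put distinct unplaced words whose n-profile is a prefix of ω^τ.

3. If wₙ is still unplaced, put it on m_ν, where ν is its n-profile. Such a word is called *passive*.

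4. For each ν of length n, obtain m_{ν0} and m_{ν1} by shifting the address and port of m_ν by (μ,0) and (2μ,0). Choose the rational μ, with 0 < μ ≤ δₙ/20, so small that the resulting Xₙ₊₁ is a configuration. Require also that the two new markers inherit every valid inequality of the form ρ(m_ν,Bᵢ) < ρ(m_ν,Bⱼ) or ex(m_ν,Bⱼ) > 1, for i, j ≤ n.

Step 4 is possible for the following reason. The port of each of m_ν, m_{ν0}, m_{ν1} is at distance at least 1 + μ from the addresses of the other two. All other requirements are finitely many strict inequalities that hold at μ = 0.

Every word is placed exactly once, and no two words share a point. This defines φ, and we identify words with their points. For the pattern languages every step is effective, by Lemmas 2 and 3.

**Lemma 4.**

(i) If x is passive, or x ∈ Bₘ with m < n, then Bₙ accepts x iff x ∈ H_Q, where Q is the index set of task n.

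(ii) Let x ∈ Bₘ with m > n. Put i = −1, 0 or 1 according as the post of Bₘ is below, equal to or above that of Bₙ. Then Bₙ accepts x iff bᵢ = 1, with b₀ = 1 and the labels of task n. Moreover, δₙ < |ex(x,Bₙ)| < εₙ.

(iii) Let j < n. If x is passive, or x ∈ Bₘ with m < n, then ρ(x,Bₙ) ≠ ρ(x,Bⱼ).

(iv) Let j < n, and let Bⱼ and Bₙ have the same post. If x is passive, or x ∈ Bₘ with m < j, then ρ(x,Bₙ) < ρ(x,Bⱼ).

**Proof.** The successive displacements of ports and markers after the construction of Bₙ total at most Σ_{j≥n} δⱼ/5 < δₙ. Hence every address in a later block is within δₙ of a port of Xₙ ∪ Bₙ. Likewise, every later marker is within δₙ of its ancestor of length n.

Assertion (i) now follows from Lemma 3(b) and the choice of F.

For (ii), let c be the post of Bₙ. If the two posts agree, then |h(x) − c| < εₘ < δₙ. Otherwise they are at least 10⁻ⁿ⁻¹ apart, while εₘ < εₙ ≤ 10⁻ⁿ⁻³. In both cases Lemma 3(c) applies.

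For (iii) and (iv), first let x ∈ Xₙ and put D = |h(x) − c| + λ(x). By Lemma 3(b), ρ(x,Bₙ) lies in (D, D + εₙ). By Step 1, ρ(x,Bⱼ) does not, which gives (iii). In (iv) we also have ρ(x,Bⱼ) > D. This comes from Lemma 3(b) if x ∈ Xⱼ, and from Step 4 if x is a later marker. So ρ(x,Bⱼ) > ρ(x,Bₙ). A marker outside Xₙ inherits the strict inequalities from its ancestor of length n by Step 4. □

Fix k and Q ⊆ {0, …, k−1}. Call a live string τ *good* if ω^τ(i) = 1 for all i ∈ Q. If |τ| ≥ k, this depends only on the first k bits of τ. Let R(k,Q) be the set of posts of good strings of length at most k.

The *k-labels* (b₋₁,b₁) are (0,1) for a lower endpoint of depth k, (1,0) for an upper endpoint of depth k, and (0,0) for a post of smaller depth.

**Lemma 5.** Let 𝓑 be a finite nonempty set of blocks of stages at least k. Suppose that their posts are exactly the elements of R(k,Q), and that all of them carry the k-labels. Suppose also that, at each of these posts, the latest block of 𝓑 has index set Q. Then C = ⋃𝓑 is contained in H_Q and accepts exactly the words of H_Q.

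**Proof.** By Step 2, a word in a block of stage at least k belongs to H_Q iff the string of that block's task is good. In particular C ⊆ H_Q, and the words of C are correctly accepted.

Let x ∉ C be a word. It suffices to show that every block of 𝓑 nearest to x judges x correctly, and that there is only one such block if x ∈ H_Q.

*Case 1: x is passive, or x ∈ Bₘ with m < k.* By Lemma 4(iii), the nearest block is unique. By (iv), it is the latest at its post. By (i), it judges x correctly.

*Case 2: x ∈ Bₘ with m ≥ k.* Let τ′ and c′ be the string and post of task m, and write R = R(k,Q). We have |h(x) − c′| < εₖ and λ(x) < εₖ. Lemmas 3(b) and 4(ii) give |ex(x,B)| < 2εₖ for every B ∈ 𝓑. So the post c of any nearest block satisfies

|c − c′| < dist(c′,R) + 6εₖ < dist(c′,R) + 10⁻ᵏ⁻¹.

There are three possibilities.

- *τ′ is good and |τ′| ≤ k.* Then x ∈ H_Q and c = c′. The applicable label is b₀ = 1.
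- *τ′ is good and |τ′| > k.* Then x ∈ H_Q, and the prefix τ of τ′ of length k is good. Since c′ lies in the lowest four tenths of I_τ, the post c is the lower endpoint of I_τ. The applicable label is b₁ = 1.
- *τ′ is not good.* Then x ∉ H_Q and c′ ∉ R. No post of R lies strictly between c and c′. If the label of c facing c′ were 1, then c′ would be interior to I_τ for a good τ of length k. But then τ′ would extend τ and be good. So the applicable label is 0.

By Lemma 4(ii), a nearest block of stage less than m therefore judges x correctly. A nearest block of stage greater than m is the latest at its post by (iv), and judges x correctly by (i).

If x ∈ H_Q, all nearest blocks have the same post. Two blocks Bⱼ, Bₙ ∈ 𝓑 at that post, with j < n, have different distances from x. For n > m this is (iii). For n < m, (ii) gives |ex(x,Bₙ)| < εₙ < δⱼ < |ex(x,Bⱼ)|. □

**Proof of Theorem 2.** Given i, put k = i + 1 and Q = {i}. The prefix of ωᵢ of length k is good, so R(k,Q) is nonempty. For each of its posts, take one block of stage at least k with the k-labels and index set Q. By Lemma 5, their union represents Lᵢ. □

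#### 3.2.3. Infinitely many attributes

*The finite dimension in Theorem 1 is essential.*

**Theorem 3.** For every indexed family of infinite languages there is a computable rational-valued metric Δ on A⁺, isometrically embeddable in Hilbert space, such that 1/(1+Δ) represents each member by three positive cases.

**Proof.** For any U, V ⊆ {1,2,3}, there is a 3×3 matrix over {0, …, 9} in which exactly the rows in U and the columns in V have a unique maximum.

- If U and V are both nonempty or both empty, use distinct positive entries on U×V and zeros elsewhere.
- If only V is empty, let the rows in U be (1,0,0). Let the other rows be (1,1,1) if |U| = 1, and zero otherwise.
- If only U is empty, transpose.

Partition A⁺ effectively into triples G₀, G₁, …, each with a language Kₙ ⊇ Gₙ. At even stages take three unused words of some Kₙ = Lᵢ, serving each i infinitely often. At odd stages take the first three unused words and Kₙ = A⁺.

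For m < n, choose such a matrix M on Gₘ×Gₙ. Its row u is to have a unique maximum iff u ∈ Kₙ, and its column v iff v ∈ Kₘ. Extend M symmetrically, with M = 0 inside each triple. For distinct u ∈ Gₘ and v ∈ Gₙ, put

Δ(u,v) = 1 + 2^(−10(m+n+1) − M(u,v)).

For u ≠ v write Δ(u,v)² = 1 + β(u,v). Then β is nonnegative and symmetric, and each of its row sums is less than 1. For finitely supported reals α_u with sum zero,

Σ_{u,v} α_u α_v Δ(u,v)² = −Σ_u α_u² + Σ_{u≠v} α_u α_v β(u,v) ≤ 0.

By Schoenberg's criterion [10], this inequality is equivalent to isometric embeddability in Hilbert space.

Let S ⊆ G₀ ∪ ⋯ ∪ Gₙ₋₁. A word outside S ∪ Gₙ is strictly nearer to each word of Gₙ than to any word of S. By the choice of M,

(†) S ∪ Gₙ accepts exactly S ∪ Kₙ.

Taking S = ∅ proves the theorem. □

## 4. Case-based learning of pattern languages

### 4.1. Learning scenario

**Definition 3** (the type C-CBL.TXT of [8]). A family is *case-based learnable from text* with a computable measure σ if some algorithm behaves as follows on every text for any member L. It starts with an empty case base. After reading s₀, …, s_r, it either adds s_r or leaves the case base unchanged. The case bases converge to a finite set C with L_c(C,σ) = L.

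Thus a stored word is never removed, and a word that was passed over may never be offered again.

### 4.2. Learnability results

*Theorem 10 of [8] holds for the city-block distance on three attributes.*

**Theorem 4.** There is a computable injective φ: A⁺ → ℚ³ such that, under the competing semantics, all proper pattern languages are case-based learnable from text with the city-block measure of φ.

**Proof.** Take the map constructed for Theorem 2 with Lᵢ = L(pᵢ), and let s₀, s₁, … be a text for the target L. Let k be the number of listed patterns of length at most |s₀|. Then L has an index below k. At time r the learner computes

Q_r = { i < k : s₀, …, s_r ∈ Lᵢ },

T_r = { τ : |τ| ≤ k and τ is a prefix of some ωᵢ with i ≤ r }.

Every Q_r contains an index of L, so H_{Q_r} ⊆ L. The sets Q_r decrease to Q = { i < k : L ⊆ Lᵢ }, and H_Q = L. The sets T_r increase to the set of all live strings of length at most k. Both sequences are eventually constant.

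The learner works in rounds. It starts one at time 0. It starts another at time r if no round is in progress and (Q_r,T_r) differs from the pair used in the preceding round.

At the start of a round, it considers each post of each τ ∈ T_r that is good for Q_r. For this post it selects a block that

- has the k-labels and index set Q_r;
- has stage at least k and later than all blocks selected before;
- contains none of s₀, …, s_r.

Such a block is found by search, because every task has infinitely many pairwise disjoint blocks. The learner then stores the words of the selected blocks as they appear, and nothing else. The round ends when all of them are stored.

These words belong to H_{Q_r} ⊆ L and had not appeared when they were selected. So every round ends. There are finitely many rounds, and the last one uses the limiting pair.

The posts of the last round form R(k,Q). They include all posts used earlier, since Q_r decreases and T_r increases. This set is nonempty. Indeed, let L = Lᵢ with i < k. A word whose k-profile is a prefix of ωᵢ lies in L = H_Q, so that prefix is good.

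The stored blocks therefore satisfy the hypotheses of Lemma 5, and the final case base represents L. □

*For indexed families of infinite languages, collecting cases in Hilbert space loses no learning power.*

**Theorem 5.** If an indexed family of infinite languages is identifiable from text, then it is case-based learnable from text under the competing semantics with the measure of Theorem 3.

**Proof.** Simulate an identifying algorithm. Whenever it makes a first or changed conjecture i, select a triple built for Lᵢ that is later than all triples selected before and contains no word seen so far. Store a word iff it belongs to the currently selected triple.

The final conjecture is correct, so the last selected triple Gₙ is eventually stored in full. All other stored words belong to the target and to earlier triples. By (†), the final case base represents the target. □

## 5. Conclusions

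For proper pattern languages and positive data, symmetry is an obstacle under the standard semantics but not under the competing one. With finitely many attributes, the choice between the city-block and the Euclidean norm decides whether learning is possible. Several questions remain.

- Do two city-block attributes suffice, at least for representation?
- For which other finite-dimensional norms does Theorem 1 hold?
- Our attributes encode membership in pattern languages. Can they be replaced by efficiently computable or syntactically meaningful ones?
- Is there a symmetric measure that represents every proper pattern language by at most two positive cases?
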